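\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\half}{\tfrac12}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\cut}{cut}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Beating One Half For Representable Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Call a submodular function \emph{representable} if it lies in the
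  closed convex cone generated by rank functions of subspace
  arrangements, rank functions of matroids, and modular functions of
  either sign.  Examples include all functions defined by minimum cuts
  in a network with auxiliary vertices, coverage functions, cut-rank
  functions and deep submodular functions.  We give a randomized
  polynomial time algorithm which maximizes a nonnegative
  representable function to within $1/2+\delta$, for an absolute
  constant $\delta>0$, and to within $0.501$ if the function is also
  symmetric.  The algorithm uses value queries only, so the
  $1/2$-barrier of Feige, Mirrokni and Vondr\'ak does not hold for
  this class.  We also show that beating $2/3$ on the class takes
  exponentially many queries.
\end{abstract}

\section{Introduction}

Let $V$ be a set of $n$ elements.  A function $f:2^V\to\R$ is
\emph{submodular} if
$$
f(S)+f(T)\ge f(S\cup T)+f(S\cap T)
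$$
for all $S,T\subseteq V$, and \emph{modular} if equality always holds.
It is \emph{symmetric} if $f(S)=f(\overline S)$ for all $S$.  We study
the problem of maximizing a nonnegative submodular function, with no
constraint on the set chosen.  A randomized algorithm is an
$\alpha$-approximation if the expected value of its output is at least
$\alpha\max f$.

If $f$ is accessed through a value oracle, the answer is known.
Buchbinder, Feldman, Naor and Schwartz \cite{BFNS} gave a
$1/2$-approximation, and Feige, Mirrokni and Vondr\'ak \cite{FMV} had
shown that any larger constant requires exponentially many queries,
even for symmetric $f$.  For the cut function of a graph, on the other
hand, Goemans and Williamson \cite{GW} achieve $0.878$.

This contrast led Austrin \cite{Austrin} to ask how well one can do on
\emph{explicitly represented} submodular functions.  Using small
submodular gadgets which are large on the support of a pairwise
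independent distribution, he proved Unique Games-hardness at $0.695$,
and at $0.739$ for symmetric functions, and he doubted that the method
could get near $1/2$.  Dobzinski and Vondr\'ak \cite{DV} later showed
that $1/2$ is optimal for succinctly represented functions unless
$\mathrm{NP}=\mathrm{RP}$.  Their representation is a program which
hides the hard function of \cite{FMV} behind a list-decodable code.

This says little about the usual ways of writing down a submodular
function, such as a network, a set system or a matrix.  In these
representations submodularity has a visible cause, and very often the
cause is the same: up to scaling and a modular term, $f(S)$ is the
dimension of a sum of subspaces.  We ask whether such functions behave
like maximum cut, where $1/2$ can be beaten, or like the functions of
\cite{FMV}.

\subsection{Our Results}

A \emph{linear rank function} is a function
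$h(S)=\dim\sum_{u\in S}L_u$, where the $L_u$ are subspaces, of
arbitrary dimensions, of a finite-dimensional vector space over some
field.

\begin{definition}
  A function $f:2^V\to\R$ is \emph{representable} if it is a pointwise
  limit of functions $\ell+\sum_i\lambda_ih_i$, where $\ell$ is
  modular, $\lambda_i\ge0$, and each $h_i$ is a linear rank function
  or the rank function of a matroid on $V$.
\end{definition}

There is no bound on the number of terms, on their arity or on the
dimensions, and different terms may use different fields.  Among the
examples (Proposition~\ref{prop:examples}) is the following problem.
Given a capacitated directed or undirected network with a set $V$ of
terminals, split the terminals into sources and sinks so as to
maximize the maximum flow between them.

Our main result is that $1/2$ can be beaten on the whole class.

\begin{theorem}
  \label{thm:main}
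  There is an absolute constant $\delta>0$ and a randomized polynomial
  time algorithm which, given a value oracle for a nonnegative
  representable function, is a $(1/2+\delta)$-approximation.
\end{theorem}

The algorithm never sees a representation.  It is enough that one
exists, however large.  Our $\delta$ comes from a compactness argument
and we have not computed it.  For symmetric functions the bound is
explicit.

\begin{theorem}
  \label{thm:sym}
  On nonnegative representable functions which are symmetric, the same
  algorithm is a $0.501$-approximation.
\end{theorem}

In the oracle model one cannot hope to get as far as Goemans and
Williamson.

\begin{theorem}
  \label{thm:lower}
  Let $0<\epsilon\le1/3$ and let $n$ be even.  Every
  $(2/3+\epsilon)$-approximation for nonnegative symmetric
  representable functions on $n$ elements makes at least
  $\frac{\epsilon}{2}e^{\epsilon^2n/4}-1$ value queries in the worst
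  case.
\end{theorem}

Finally, we confirm Austrin's doubt for representable gadgets of every
arity, without any complexity assumption.  A distribution on $2^V$ is
\emph{balanced pairwise independent} if the indicators of the elements
are pairwise independent fair bits.

\begin{theorem}
  \label{thm:pairwise}
  There is an absolute constant $\delta>0$ such that, for every
  nonnegative representable $f$ and every balanced pairwise
  independent distribution $\mu$,
  $$
  2^{-n}\sum_{S\subseteq V}f(S)\ \ge\ (1/2+\delta)\E_{S\sim\mu}f(S).
  $$
\end{theorem}

These results place the oracle threshold of the class in
$(1/2,2/3]$, but they do not determine it.  Nor do they cover general
entropy functions, log-determinants, or sums of arbitrary submodular
gadgets.  Whether a margin over $1/2$ independent of the arity is
possible for the last class is a question we leave open.

\subsection{Our Approach}

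With $f$ we associate a weighted graph $K_p$ on $V$.  The weight of
$\{u,v\}$ is the expected amount by which $v$ lowers the marginal
value of $u$, when the other elements are present independently with
probability $p$.  This graph can be estimated by sampling, and our
algorithm looks for a large cut in it.

Let $A$ be an optimal set and $B=\overline A$.  We show that if two
simple procedures both fail to beat $1/2$, then on a large scale $f$
resembles the cut function of a bipartite graph with sides $A$ and
$B$.  This part of the argument holds for every submodular function.
By itself it is of no use, because the resemblance may disappear on
the small scale at which $K_p$ is measured.  That is what happens in
\cite{FMV}, where $K_p$ is essentially a complete graph with equal
weights.

For a linear rank function the two scales are tied together.  The
marginal value of $u$ at $R$ is the codimension in $L_u$ of the
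subspace $L_u\cap\sum_{v\in R}L_v$, and we follow this subspace as $R$
is resampled one element at a time.  Its dimension may stay almost
constant, but the large-scale bipartite structure forces the subspace
itself to move far.  Each step moves it by an amount proportional to
an edge weight of $K_p$.  So $K_p$ must have a lot of weight between
$A$ and $B$.  The same inequality shows that every large cut of $K_p$
gives a good set for $f$.

Let us relate these steps to earlier work.  Passing to intersections
of subspaces is the \emph{common information} method
\cite{HRSV,DFZ} for proving inequalities, such as Ingleton's
\cite{Ingleton}, which hold for linear rank functions but not for all
submodular functions.  Our chain of subspaces is in the spirit of
Kinser's inequalities \cite{Kinser}.  We use random chains, for all
elements of $A$ at once.  The large-scale step is based on the
accounting of the double greedy algorithm \cite{BFNS}, which has been
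combined with regret minimization before \cite{RW,HLS}.  Closest to it
is a theorem of Li, Liu and Vondr\'ak \cite{LLV}, who beat $1/2$
whenever a uniformly random set is noticeably \emph{worse} than half
the optimum.  Our work concerns the remaining case, which contains the
hard instances of \cite{FMV}.  As for Theorem~\ref{thm:pairwise}, we
mention that in the opposite direction pairwise independence can lose
more than any constant factor, as shown by Chekuri, Ueltzen and
Vondr\'ak \cite{CUV}.

\subsection{Organization}

Section~\ref{sect:notation} contains notation and examples.  The
inequality for representable functions is proved in
Section~\ref{sect:ci} and the algorithm is given in
Section~\ref{sect:algorithm}.  Section~\ref{sect:bounds} proves the
four theorems.  The examples are verified in
Appendix~\ref{sect:examples}.

\section{Notation and Background}
\label{sect:notation}

We write $f(X\mid Y)=f(X\cup Y)-f(Y)$ and do not distinguish $u$ from
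$\{u\}$.  The indicator vector of $S$ is $\one_S$, and $\one=\one_V$.

\subsection{Submodularity}

For $x\in[0,1]^V$, let $R(x)$ be the random set which contains each
$u$ independently with probability $x_u$.  The \emph{multilinear
extension} of $f$ is $F(x)=\E f(R(x))$, and
$\partial_uF(x)=\E f(u\mid R(x)\setminus u)$.  If $f$ is submodular,
all second partial derivatives of $F$ are nonpositive (see e.g.\
\cite{CCPV}).  Hence $\nabla F(x)\ge\nabla F(y)$ whenever $x\le y$,
the function $F$ is concave along nonnegative directions, and
$F(x)+F(y)\ge F(x\vee y)+F(x\wedge y)$.

The graph $K_p$ has edge weights
$$
K_p(u,v)=-\partial_u\partial_vF(p\one)
=\E\big[f(u\mid R)-f(u\mid R\cup v)\big]\ge0,
\qquad R=R(p\one)\setminus\{u,v\}.
$$
We write $\cut_p(S)$ for the weight of the edges between $S$ and
$\overline S$, and $|K_p|$ for the total weight.  Thus
\begin{equation}
  \label{eq:total}
  |K_p|=-\frac12\cdot\frac{d^2}{dp^2}F(p\one).
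\end{equation}

For $A\subseteq V$ and $B=\overline A$, the \emph{profile} of $f$ at
$A$ is
$$
G(s,t)=F(s\one_A+t\one_B),\qquad s,t\in[0,1].
$$
We write $G'=\partial G/\partial s$.  The profile is concave in each
variable, and $G'$ is nonincreasing in both.  The cut function of a
bipartite graph with sides $A,B$ and total weight $1$ has profile
$$
Q(s,t)=s+t-2st.
$$

\subsection{Polymatroids and Representable Functions}

A \emph{polymatroid} is a monotone submodular function $h$ with
$h(\emptyset)=0$.  For a polymatroid, $h(X\mid Y)$ is subadditive in
$X$ and nonincreasing in $Y$, and it obeys the triangle inequality
$h(X\mid Z)\le h(X\mid Y)+h(Y\mid Z)$.  We say that $Y$ \emph{spans}
$X$ if $h(X\mid Y)=0$.

The following examples show the scope of our theorems.  Only the first
is used later, in the proof of Theorem~\ref{thm:lower}.

\begin{proposition}
  \label{prop:examples}
  The following functions are representable.
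  \begin{enumerate}
  \item Every function $f(S)=\min_{z\in\{0,1\}^N}P(\one_S,z)$, where
    $P$ is a multilinear quadratic polynomial whose quadratic
    coefficients are nonpositive.  These are, up to a constant, the
    minimum cut functions of networks with auxiliary vertices
    \cite{KZ}.
  \item Weighted coverage functions, and all functions obtained from
    them by repeatedly taking nonnegative combinations and applying
    concave nondecreasing functions $\phi$ with $\phi(0)=0$.  Adding a
    modular function, we get the deep submodular functions of
    \cite{BB}.
  \item Cut functions of hypergraphs, and the cut-rank function
    $S\mapsto\operatorname{rank}M[\overline S,S]$ of a square matrix
    $M$ over any field.
  \end{enumerate}
\end{proposition}

\section{Cuts from Common Information}
\label{sect:ci}

Representability enters only through the following lemma.

\begin{lemma}
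  \label{lem:ci}
  Let $h$ be a linear rank function or a matroid rank function on $V$.
  Then $h$ extends to a polymatroid on a larger ground set which
  contains sets $W(u,Z)$, for $u\in V$ and $Z\subseteq V\setminus u$,
  such that:
  \begin{enumerate}
  \item both $u$ and $Z$ span $W(u,Z)$;
  \item $h(u\mid W(u,Z))=h(u\mid Z)$;
  \item if $Z\subseteq Z'$ then $W(u,Z')$ spans $W(u,Z)$, and
    $$
    h\big(W(u,Z')\mid W(u,Z)\big)=h(u\mid Z)-h(u\mid Z').
    $$
  \end{enumerate}
\end{lemma}

\begin{proof}
  For a linear rank function, let $W(u,Z)$ be a new element with the
  subspace $L_u\cap\sum_{v\in Z}L_v$.  This subspace grows with $Z$
  and has codimension $h(u\mid Z)$ in $L_u$.  For a matroid, let
  $W(u,Z)$ be $\{u\}$ if $Z$ spans $u$, and empty otherwise.
\end{proof}

Fix $A\subseteq V$, with complement $B$ and profile $G$.  Fix an
integer $m\ge2$ and reals $0<p<q\le1$ and $p\le r<1$ such that
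$$
b:=p-\frac{q-p}{m-1}\ge0.
$$
Define
\begin{equation}
  \label{eq:gamma}
  \Gamma=G'(p,b)+mG'(p,p)
  +\frac{G(r,b)+mG(r,p)-G(r,q)-mG(1,b)}{1-r}.
\end{equation}
This is a linear functional of $G$.  If $G$ is affine in each variable
then, since $q-b=m(p-b)$, it equals $G'(p,q)$.  In particular
$\Gamma=1-2q$ when $G=Q$.

\begin{theorem}
  \label{thm:key}
  Let $f$ be representable.  For each $u\in A$ choose any set
  $B_u\subseteq B$, and let $x^u$ be the vector equal to $1$ on
  $B\setminus B_u$ and to $p$ elsewhere.  Then
  \begin{equation}
    \label{eq:key}
    \sum_{u\in A}\partial_uF(x^u)\ \le\
    \Gamma+(q-p)\sum_{u\in A}\sum_{v\in B_u}K_p(u,v).
  \end{equation}
\end{theorem}

\begin{proof}
  Both sides are linear in $f$, and they are equal when $f$ is
  modular.  So we may assume that $f=h$ is as in Lemma~\ref{lem:ci}.

  Put $\gamma=p-b$, so that $b+m\gamma=q$.  Independently for each
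  $v\in B$, place $v$ in $T_0$ with probability $b$, in each of
  $T_1,\dots,T_m$ with probability $\gamma$, and in none of these
  disjoint sets with probability $1-q$.  Independently, give each
  $u\in A$ a uniform $\theta_u\in[0,1]$.  For $u\in A$ and
  $1\le i\le m$ set
  $$
  Z_u^0=\{w\in A\setminus u:\theta_w\le p\}\cup T_0,
  \qquad Z_u^i=Z_u^0\cup T_i.
  $$
  Let $W_u^i=W(u,Z_u^i)$ for $0\le i\le m$, and
  $W_u=\bigcup_{i=0}^mW_u^i$.  It suffices to prove that
  \begin{align}
    \partial_uF(x^u)&\le\E h(u\mid W_u)+(q-p)\sum_{v\in B_u}K_p(u,v)
    \qquad\text{for each }u\in A,\label{eq:path}\\
    \sum_{u\in A}\E h(u\mid W_u)&\le\Gamma.\label{eq:spread}
  \end{align}

  We start with \eqref{eq:path}.  The set
  $Y=Z_u^1\cup(B\setminus B_u)$ is distributed as $R(x^u)\setminus u$,
  and it spans $W_u^0$ and $W_u^1$.  Therefore
  $$
  \partial_uF(x^u)=\E h(u\mid Y)
  \le\E h(u\mid W_u)+\sum_{i=2}^m\E h(W_u^i\mid Y).
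  $$
  Fix $i\ge2$ and list $B_u$ as $v_1,\dots,v_k$.  Let $H_0=Z_u^i$.
  Obtain $H_j$ from $H_{j-1}$ by deleting $v_j$ if $v_j\in T_i$,
  adding $v_j$ if $v_j\in T_1$, and doing nothing otherwise.  Then
  $H_k\subseteq Y$, so $Y$ spans $W(u,H_k)$, and the triangle
  inequality gives
  $$
  h(W_u^i\mid Y)\le\sum_{j=1}^kh\big(W(u,H_{j-1})\mid W(u,H_j)\big).
  $$
  By Lemma~\ref{lem:ci}, the $j$th term vanishes unless $v_j\in T_i$,
  and then it equals $h(u\mid H_j)-h(u\mid H_j\cup v_j)$.  The set
  $H_j\setminus v_j$ is independent of where $v_j$ was placed, and it
  contains each element other than $u,v_j$ independently with
  probability $p$.  So the $j$th term has expectation
  $\gamma K_p(u,v_j)$.  As $(m-1)\gamma=q-p$, this proves
  \eqref{eq:path}.

  We turn to \eqref{eq:spread}.  Let
  $$
  X=\{u\in A:\theta_u>r\},\qquad C=(A\setminus X)\cup T_0,
  \qquad T=T_1\cup\dots\cup T_m.
  $$
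  Put $W^i=\bigcup_{u\in X}W_u^i$ and $W^*=W^1\cup\dots\cup W^m$.
  Since $p\le r$ we have $Z_u^0\subseteq C$.  Thus $C$ spans each
  $W_u^0$, and $C\cup T_i$ spans $W^i$.  As $u$ spans $W_u$,
  $$
  h(u\mid W_u)=h(u\mid W_u^0)-h(W_u\mid W_u^0)
  \le h(u\mid Z_u^0)-h(W_u\mid C).
  $$
  Summing over $X$ gives the first of the following inequalities.  The
  other two follow from the chain rule and subadditivity.
  \begin{align*}
    \sum_{u\in X}h(u\mid W_u)&\le\sum_{u\in X}h(u\mid Z_u^0)-h(W^*\mid C),\\
    h(T\mid C)-h(W^*\mid C)&\le\sum_{i=1}^mh(T_i\mid C\cup W^i)
      =\sum_{i=1}^m\big(h(T_i\mid C)-h(W^i\mid C)\big),\\
    h(X\mid C)-h(W^i\mid C)&\le\sum_{u\in X}h(u\mid W_u^i)
      =\sum_{u\in X}h(u\mid Z_u^i).
  \end{align*}
  Combining them, we get
  $$
  \sum_{u\in X}h(u\mid W_u)\le\sum_{u\in X}\sum_{i=0}^mh(u\mid Z_u^i)
  +\sum_{i=1}^mh(T_i\mid C)-h(T\mid C)-m\,h(X\mid C).
  $$
  Now take expectations.  The event $u\in X$ has probability $1-r$ and
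  is independent of $Z_u^0,\dots,Z_u^m$.  So the left side becomes
  $(1-r)\sum_{u\in A}\E h(u\mid W_u)$, and the double sum becomes
  $(1-r)(G'(p,b)+mG'(p,p))$.  The remaining terms become
  $$
  m\big(G(r,p)-G(r,b)\big)-\big(G(r,q)-G(r,b)\big)
  -m\big(G(1,b)-G(r,b)\big).
  $$
  Dividing by $1-r$ gives \eqref{eq:spread}.
\end{proof}

We use the theorem twice: to show that $K_p$ has a large cut, and to
turn any large cut into a good solution.  Let $x_S$ be the vector
equal to $1$ on $S$ and to $p$ elsewhere.

\begin{corollary}
  \label{cor:cut}
  Let $f$ be nonnegative and representable.  Then
  \begin{equation}
    \label{eq:cutA}
    (q-p)\cut_p(A)\ge G'(p,p)-\Gamma,
  \end{equation}
  and for every $S\subseteq V$,
  \begin{equation}
    \label{eq:round}
    F(x_S)+F(x_{\overline S})\ge
    (1-p)\Big(f(A)-\Gamma-(q-p)\big(|K_p|-\cut_p(S)\big)\Big).
  \end{equation}
\end{corollary}

\begin{proof}
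  For \eqref{eq:cutA}, take $B_u=B$ for all $u$.  For
  \eqref{eq:round}, let $B_u$ consist of the elements of $B$ on the
  same side of $(S,\overline S)$ as $u$.  The double sum in
  \eqref{eq:key} is then at most $|K_p|-\cut_p(S)$.  For
  $u\in A\setminus S$ we have $x^u\le x_S$, so
  $$
  F(x_S\vee\one_A)-F(x_S)\le(1-p)\sum_{u\in A\setminus S}\partial_uF(x_S)
  \le(1-p)\sum_{u\in A\setminus S}\partial_uF(x^u).
  $$
  Add the same inequality for $\overline S$, and apply \eqref{eq:key}.
  It remains to note that
  $$
  F(x_S\vee\one_A)+F(x_{\overline S}\vee\one_A)\ge G(1,1)+G(1,p)\ge(1-p)f(A),
  $$
  where the last step uses that $G(1,\cdot)$ is concave and
  nonnegative.
\end{proof}

\section{The Algorithm}
\label{sect:algorithm}

We first describe a $(1/2-\epsilon)$-approximation whose tight cases
are easy to analyze.  It works for every nonnegative submodular
function.

\subsection{Balancing}

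For $c\in[0,1]^V$ and $t\in[0,1]$, let $x_t=tc$ and
$y_t=tc+(1-t)\one$.  The boxes $[x_t,y_t]$ are nested, and shrink from
the whole cube to the point $c$.  Define
$$
\alpha_u=\int_0^1\partial_uF(x_t)\,dt,\qquad
\beta_u=\int_0^1\partial_uF(y_t)\,dt,\qquad
\omega_u=\alpha_u-\beta_u\ge0,
$$
and let $g=g(c)$ be the vector with
$g_u=(1-c_u)\alpha_u+c_u\beta_u$.  Put $e=c-\half\one$.  Given
$A\subseteq V$, let $z_t=tc+(1-t)\one_A$, so that $x_t\le z_t\le y_t$,
and let
$$
\sigma_u(t)=
\begin{cases}
  \partial_uF(x_t)-\partial_uF(z_t)&\text{if }u\in A,\\
  \partial_uF(z_t)-\partial_uF(y_t)&\text{if }u\notin A,
\end{cases}
\qquad\qquad\sigma_u=\int_0^1\sigma_u(t)\,dt.
$$
Then $\sigma_u(t)\ge0$ and $\sigma_u\le\omega_u$.

\begin{lemma}
  \label{lem:identity}
  For all $c$ and $A$,
  \begin{align*}
    4F(c)={}&2f(A)+f(\emptyset)+f(V)+2\ip{g}{e}+2\ip{g}{c-\one_A}\\
    &+4\sum_ue_u^2\omega_u+2\sum_u|c_u-\one_A(u)|\,\sigma_u.
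  \end{align*}
\end{lemma}

\begin{proof}
  Integrating $\nabla F$ along $x_t$, $y_t$ and $z_t$ gives
  \begin{gather}
    F(c)-f(\emptyset)=\ip{c}{\alpha},\qquad
    F(c)-f(V)=-\ip{\one-c}{\beta},\label{eq:ends}\\
    F(c)-f(A)=-\sum_{u\in A}(1-c_u)(\alpha_u-\sigma_u)
    +\sum_{u\notin A}c_u(\beta_u+\sigma_u).\notag
  \end{gather}
  Add the first two equations and twice the third, and substitute
  $\alpha_u=g_u+c_u\omega_u$ and $\beta_u=g_u-(1-c_u)\omega_u$.  The
  coefficient of $\omega_u$ is $(2c_u-1)^2$.  The coefficient of $g_u$
  is $4c_u-3$ for $u\in A$ and $4c_u-1$ for $u\notin A$.
\end{proof}

\begin{lemma}
  \label{lem:balance}
  With $\mathrm{poly}(n,1/\epsilon)$ time and value queries, one can
  sample a random point $c$ such that
  $\E\ip{g(c)}{c-w}\ge-\epsilon\max f$ for every fixed $w\in[0,1]^V$.
\end{lemma}

\begin{proof}
  Let $M=n\max_{|S|\le1}f(S)$.  Submodularity gives
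  $\max f\le M\le n\max f$, and we may assume $M>0$.  Sampling $t$,
  $R(x_t)$ and $R(y_t)$ gives an unbiased estimate of $g(c)$ with
  entries in $[-M,M]$.  We use online gradient ascent
  \cite{Zinkevich}.  Start from $c^1=\half\one$, let $\hat g^i$ be a
  fresh estimate of $g(c^i)$, and let $c^{i+1}$ be the Euclidean
  projection of $c^i+\hat g^i/(M\sqrt N)$ onto the cube.  Projection
  does not increase the distance to $w$, so
  $$
  \|c^{i+1}-w\|^2\le\|c^i-w\|^2+\frac{2\ip{\hat g^i}{c^i-w}}{M\sqrt N}+\frac nN.
  $$
  Summing gives
  $\frac1N\sum_{i\le N}\ip{\hat g^i}{c^i-w}\ge-nM/\sqrt N$.  Take
  $N=\lceil n^4/\epsilon^2\rceil$, and let $c=c^i$ for a uniformly
  random $i\le N$.
\end{proof}

By \emph{balancing} $f$ we mean sampling such a $c$ and returning
$R(c)$.  By the two lemmas, for every set $A$ the result has expected
value at least
\begin{equation}
  \label{eq:half}
  \tfrac14\big(2f(A)+f(\emptyset)+f(V)\big)-\epsilon\max f.
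\end{equation}

\subsection{The Candidates}

Let $\epsilon$ be the absolute constant of Lemma~\ref{lem:numbers}
below, and let $J=[0.17,0.37]$.  The algorithm returns the best of the
following sets.

\begin{enumerate}
\item A uniformly random set.
\item The result of balancing $f$.
\item The result of balancing a random restriction of $f$.
  Independently, each element is fixed to be present with probability
  $1/4$, fixed to be absent with probability $1/4$, and left free
  otherwise.
\item Two sets for each $p$ in a grid of spacing $1/(2000n^3)$ in $J$.
  Estimate each weight of $K_p$ from $10^6n^4$ samples, run the
  Goemans--Williamson algorithm on the estimated graph to get a cut
  $S$, and take $R(x_S)$ and $R(x_{\overline S})$.
\end{enumerate}

For the analysis, scale $f$ so that $\max f=1$, let $A$ be an optimal
set, and let $G$ be the profile at $A$.  Apply \eqref{eq:half} to the
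restriction and the free part of $A$, and average over the
restriction.  This shows that Step~3 has expected value at least
$\Phi/4-\epsilon$, where
$$
\Phi=2G(\tfrac34,\tfrac14)+G(\tfrac14,\tfrac14)+G(\tfrac34,\tfrac34).
$$

In Step~4 every sample lies in $[0,2]$.  So the estimated weights are
nonnegative, and their total absolute error has expectation at most
$0.0005$.  The Goemans--Williamson algorithm \cite{GW} finds a cut of
expected weight at least $0.878$ times the maximum.  Therefore
\begin{equation}
  \label{eq:gw}
  \E\cut_p(S)\ge0.878\cut_p(A)-0.001.
\end{equation}

By \eqref{eq:total} and the mean value theorem for second differences,
there is a $p\in J$ for which $|K_p|$ equals
\begin{equation}
  \label{eq:kappa}
  \kappa:=50\big(2G(0.27,0.27)-G(0.17,0.17)-G(0.37,0.37)\big).
\end{equation}
The third partial derivatives of $F$ are at most $4$ in absolute
value, so $|K_p|$ is $2n^3$-Lipschitz in $p$.  Hence some grid point
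has $|K_p|\le\kappa+0.001$.  Note that $\kappa=2$ when $G=Q$.

\section{Concrete Bounds}
\label{sect:bounds}

\subsection{Symmetric Functions}

We begin with Theorem~\ref{thm:sym}, which needs only Steps~1 and~4.
We may assume $F(\half\one)\le0.501$, as otherwise Step~1 suffices.

Let $D=G-Q$.  It is concave in each variable.  It is nonnegative at
the four corners, because $f(A)=f(B)=1$, and hence nonnegative
everywhere.  As $D(\half,\half)\le0.001$, concavity gives
\begin{equation}
  \label{eq:D}
  D(s,t)\le0.004(1-s)(1-t),\qquad D'(s,t)\le D(s,t)/s
  \qquad(0<s\le\half,\ 0\le t\le\half).
\end{equation}
In particular $\kappa\le2+100D(0.27,0.27)\le2.214$.  Fix a grid point
$p$ with $|K_p|\le2.215$.

We use Corollary~\ref{cor:cut} with $m=6$, $q=1$ and $r=p$.  Then
$b=(6p-1)/5\in[0,\half]$ and $1-b=1.2(1-p)$.  Substitute $G=Q+D$ in
\eqref{eq:gamma}, and drop the values of $D$ which appear with a minus
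sign.  By \eqref{eq:D}, the contribution of $D$ to $\Gamma$, and also
to $\Gamma-G'(p,p)$, is at most
$$
\Big(\frac1p+\frac1{1-p}\Big)\big(D(p,b)+6D(p,p)\big)
\le\rho:=0.0288\cdot\frac{1-p}{p}.
$$
Thus $\Gamma\le-1+\rho$, and \eqref{eq:cutA} gives
$(1-p)\cut_p(A)\ge2(1-p)-\rho$.  By \eqref{eq:gw},
$$
(1-p)\big(|K_p|-\E\cut_p(S)\big)\le0.46(1-p)+0.878\rho.
$$
Now \eqref{eq:round} yields
$$
\E\big[F(x_S)+F(x_{\overline S})\big]
\ge2(1-p)-(1-p)^2\Big(0.46+\frac{0.055}{p}\Big).
$$
The right side is concave in $p$.  It exceeds $1.12$ at $p=0.17$ and
$1.01$ at $p=0.37$.  So one of the two sets has expected value at
least $0.505$, which proves Theorem~\ref{thm:sym}.

\subsection{Asymmetric Functions}

Without symmetry we have no lower bound on $f(B)$.  We shall instead
show that $G$ is close to $Q$ on the triangle
$$
\Delta=\{(s,t):0<t\le s<1\},
$$
and choose $q$ and $r$ so that this is enough.  With
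Theorem~\ref{thm:pairwise} in mind, we allow $A$ to be random.  In
that case $G$ denotes the expected profile, and $\Gamma$, $\Phi$ and
$\kappa$ are computed from it.

\begin{definition}
  Let $f$ be nonnegative and submodular, and let $(c,A)$ be a random
  point and set with $\E f(A)=1$.  The triple $(f,c,A)$ is
  \emph{$\epsilon$-critical} if
  $$
  \E\ip{g}{e}\ge-\epsilon,\qquad\E\ip{g}{c-\one_A}\ge-\epsilon,\qquad
  \E F(c)\le\half+\epsilon,\qquad\Phi\le2+8\epsilon.
  $$
\end{definition}

\begin{lemma}
  \label{lem:limit}
  Let $\epsilon_j\to0$, and let $G_j$ be the expected profile of an
  $\epsilon_j$-critical triple, on any ground set.  Then $G_j\to Q$
  uniformly on compact subsets of $\Delta$.
\end{lemma}

\begin{proof}
  First consider one $\epsilon$-critical triple with $\epsilon\le1$.
  All implied constants below are absolute.  Taking expectations in
  Lemma~\ref{lem:identity} gives
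  $$
  \big|\E F(c)-\half\big|\le\epsilon,\quad|\E\ip{g}{e}|\le3\epsilon,\quad
  \E\sum_ue_u^2\omega_u\le2\epsilon,\quad
  \E\sum_u|c_u-\one_A(u)|\sigma_u\le4\epsilon.
  $$
  Adding the two equations in \eqref{eq:ends} gives
  $$
  2F(c)\ge2\ip{g}{e}+\sum_u\big(c_u^2+(1-c_u)^2\big)\omega_u,
  $$
  so $\E\sum_u\omega_u=O(1)$.  Using Cauchy--Schwarz, and then
  $|c_u-\one_A(u)|\ge\half-|e_u|$ and $\sigma_u\le\omega_u$, we obtain
  \begin{equation}
    \label{eq:small}
    \E\sum_u|e_u|\omega_u=O(\sqrt\epsilon),\qquad
    \E\int_0^1\sigma(t)\,dt=O(\sqrt\epsilon),
  \end{equation}
  where $\sigma(t)=\sum_u\sigma_u(t)$.

  Next we show that $c$ may be replaced by $\half\one$.  The function
  $\lambda_u(t)=\partial_uF(x_t)-\partial_uF(y_t)$ is nonnegative and
  nonincreasing with integral $\omega_u$, so
  $\lambda_u(t)\le\omega_u/t$.  Both $g_u$ and $\partial_uF(c)$ lie in
  $[\beta_u,\alpha_u]$.  Hence
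  \begin{equation}
    \label{eq:gradient}
    |\partial_uF(w)-g_u|\le\lambda_u(t)+\omega_u
    \qquad\text{whenever }x_t\le w\le y_t.
  \end{equation}
  For $0<t\le1$ and $w\in[t/2,1-t/2]^V$, the segment from $w$ to
  $w+te$ lies in $[x_{t/2},y_{t/2}]$.  So \eqref{eq:gradient} gives
  $|F(w+te)-F(w)-t\ip{g}{e}|\le3\sum_u|e_u|\omega_u$, and therefore
  \begin{equation}
    \label{eq:transfer}
    \E F(w+te)=\E F(w)+O(\sqrt\epsilon).
  \end{equation}
  Here $w$ may depend on $A$.  Write
  $$
  X(s)=G(s,s),\qquad Y(s)=G(1-s,1-s),\qquad Z(s)=G(1-s,s).
  $$
  By \eqref{eq:transfer}, the expectations of $F(x_t)$, $F(y_t)$ and
  $F(z_t)$ are $X(t/2)$, $Y(t/2)$ and $Z(t/2)$ up to
  $O(\sqrt\epsilon)$.  The analogous statement holds at every fixed
  convex combination of these three points.  In particular
  $G(\half,\half)=\half+O(\sqrt\epsilon)$.

  The functions $G_j$ are nonnegative and concave in each variable, so
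  $G_j\le4G_j(\half,\half)=O(1)$, and they are uniformly Lipschitz on
  compact subsets of $(0,1)^2$.  Every subsequence thus has a further
  subsequence converging locally uniformly on $(0,1)^2$.  From now on
  let $G$ be such a limit, with $X,Y,Z$ defined from it.  It suffices
  to show that $G=Q$ on $\Delta$.

  Along the segment from $x_t$ to $z_t$ the function $F$ is concave,
  and its slope falls by at most $\sigma(t)$.  So it stays within
  $\sigma(t)$ of its chord.  The same is true from $z_t$ to $y_t$.  By
  \eqref{eq:small}, \eqref{eq:transfer} and the continuity of $G$, it
  follows that
  \begin{equation}
    \label{eq:affine}
    G(\cdot,s)\text{ and }G(1-s,\cdot)\text{ are affine on }[s,1-s]
    \text{ for all }0<s<\half.
  \end{equation}
  Comparing the slopes at $z_t$ with those of the two chords, we also
  get
  \begin{align*}
    \frac{d}{dt}F(z_t)
    &=\ip{e}{\nabla F(z_t)}-\frac12\sum_{u\in A}\partial_uF(z_t)
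      +\frac12\sum_{u\notin A}\partial_uF(z_t)\\
    &=\ip{e}{\nabla F(z_t)}-\frac{2F(z_t)-F(x_t)-F(y_t)}{2(1-t)}+O(\sigma(t)).
  \end{align*}
  By \eqref{eq:gradient} and \eqref{eq:small}, the integral of the
  first term over any subinterval of $[0,1]$ has expectation
  $O(\sqrt\epsilon)$.  Since $\E F(z_0)=1$, bounded convergence gives
  \begin{equation}
    \label{eq:ode}
    Z(s)=1-\int_0^s\frac{2Z(\tau)-X(\tau)-Y(\tau)}{1-2\tau}\,d\tau
    \qquad(0<s<\half).
  \end{equation}

  By \eqref{eq:affine},
  $$
  G(\half,s)=\half\big(X(s)+Z(s)\big),\qquad
  G(1-s,\half)=\half\big(Y(s)+Z(s)\big).
  $$
  These two functions of $s\in(0,\half]$ are concave and equal $\half$
  at $s=\half$.  Their lower limits as $s\to0$ are at least $\half$,
  because $Z(s)\to1$.  So both are at least $\half$ throughout.  At
  $s=\frac14$ their sum is $\Phi/2\le1$, so by concavity both are
  identically $\half$.  Thus $X=Y=1-Z$.  Now \eqref{eq:ode} gives
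  $2Z(s)-1=(1-2s)^2$, and hence $X(s)=Y(s)=2s(1-s)$.  This says that
  $G=Q$ at the endpoints of the segments in \eqref{eq:affine}.  Those
  segments, together with the center, cover $\Delta$.
\end{proof}

For the rest of this subsection and the next, take $m=6$ and
$q=r=0.99$.  For $p\in J$ we then have $0.006\le b\le p$.

\begin{lemma}
  \label{lem:numbers}
  There is an absolute constant $0<\epsilon<0.04$ such that every
  $\epsilon$-critical triple has $\kappa\le2.01$ and, for all
  $p\in J$,
  $$
  \Gamma\le-0.97,\qquad G'(p,p)-\Gamma\ge1.99(q-p).
  $$
\end{lemma}

\begin{proof}
  For $G=Q$ the three quantities are $2$, $-0.98$ and $2(q-p)$.  If
  the lemma failed, there would be a sequence of counterexamples $G_j$
  as in Lemma~\ref{lem:limit}.  By that lemma $\kappa\to2$, and the
  values at $(r,b)$, $(r,p)$ and $(r,q)$ tend to those of $Q$,
  uniformly in $p\in J$.

  For the other terms of $\Gamma$ and of $\Gamma-G'(p,p)$, one-sided
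  bounds suffice.  Concavity gives $G_j(1,b)\ge1-b=Q(1,b)$.  For
  $t\in\{b,p\}$ and any fixed $0<\tau<0.006$,
  $$
  G_j'(p,t)\le G_j'(p,t-\tau)
  \le\frac{G_j(p,t-\tau)-G_j(p-\tau,t-\tau)}{\tau}
  \ \longrightarrow\ Q'(p,t)+2\tau,
  $$
  again uniformly in $p$.  Taking $\tau$ small, we see that all three
  conclusions hold for large $j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $\delta=\epsilon$ be as in Lemma~\ref{lem:numbers}.  Suppose
  that Steps~2 and~3 both have expected value at most
  $\half+\epsilon$.  Then $f$, the point $c$ of Step~2 and the optimal
  set $A$ form an $\epsilon$-critical triple.  So some grid point $p$
  has $|K_p|\le2.011$, and \eqref{eq:cutA} gives $\cut_p(A)\ge1.99$.
  By \eqref{eq:gw}, $|K_p|-\E\cut_p(S)\le0.27$.  Finally
  \eqref{eq:round} gives
  $$
  \E\big[F(x_S)+F(x_{\overline S})\big]\ge0.63\,(1.97-0.82\cdot0.27)>1.1.
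  $$
  So Step~4 produces a set of expected value at least $0.55$.
\end{proof}

\subsection{Pairwise Independence}

\begin{proof}[Proof of Theorem~\ref{thm:pairwise}]
  Let $A\sim\mu$, and scale so that $\E f(A)=1$.  Let $\epsilon$ be as
  in Lemma~\ref{lem:numbers}, take $c=\half\one$, and suppose that
  $F(c)\le\half+\epsilon$.  Since $e=0$ and $\E\one_A=c$, both inner
  products in Lemma~\ref{lem:identity} have expectation zero.  This
  remains true for each restriction of $f$.  Applying that lemma to
  the random restriction of Step~3 and averaging, we get
  $\Phi\le4F(c)\le2+4\epsilon$.  So $(f,c,A)$ is $\epsilon$-critical.

  Choose $p\in J$ with $|K_p|=\kappa\le2.01$.  Averaging
  \eqref{eq:cutA} over $A$ gives $\E\cut_p(A)\ge1.99$.  But $A$ cuts
  each edge with probability exactly $1/2$, so
  $\E\cut_p(A)\le1.005$, a contradiction.
\end{proof}

\subsection{A Query Lower Bound}

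\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  We use the construction of \cite{FMV} with its hidden term halved.
  Let $(A,B)$ be a uniformly random bisection of $V$.  For
  $S\subseteq V$ put $s=4|S\cap A|/n-1$ and $t=4|S\cap B|/n-1$, and
  let
  $$
  f(S)=2-\tfrac12(s+t)^2+\tfrac14\max\{|s-t|-2\epsilon,0\}^2.
  $$
  This function is symmetric, takes values in $[0,3]$, and has
  $f(A)\ge3-2\epsilon$.

  The last term is half the squared distance from $(s,t)$ to a strip
  around the diagonal.  Hence
  $$
  f(S)=\min\Big\{2-st-\xi s-\zeta t+\tfrac12(\xi^2+\zeta^2)\ :\
  \xi,\zeta\in[-1,1],\ |\xi-\zeta|\le2\epsilon\Big\}.
  $$
  Restrict $\xi$ to the values $-1+\frac2N\sum_{i\le N}\xi_i$ with
  Boolean $\xi_1\ge\dots\ge\xi_N$, and likewise $\zeta$.  On such
  sequences $\xi^2+\zeta^2$ is an affine function of the bits.  The
  strip constraint becomes $\xi_{i+k}\le\zeta_i$ and
  $\zeta_{i+k}\le\xi_i$, where $k=\lfloor\epsilon N\rfloor$.  Each
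  constraint $x\le y$ between bits is enforced by adding a large
  multiple of $x(1-y)$.  All quadratic coefficients are then
  nonpositive.  By Proposition~\ref{prop:examples}, and letting
  $N\to\infty$, the function $f$ is representable.

  For any fixed $S$, Hoeffding's inequality for sampling without
  replacement gives
  $$
  \Pr[\,|s-t|>2\epsilon\,]\le2e^{-\epsilon^2n/4}.
  $$
  Outside this event $f(S)=2-\frac12(s+t)^2$, which depends only on
  $|S|$ and is at most $2$.  Compare an algorithm making $L$ queries
  with its run on this function of $|S|$, and take a union bound over
  the queries and the output.  Its expected value is at most
  $2+2(L+1)e^{-\epsilon^2n/4}$.  A $(2/3+\epsilon)$-approximation has
  expected value at least $(2/3+\epsilon)(3-2\epsilon)\ge2+\epsilon$,
  and the bound on $L$ follows.
\end{proof}

Replacing the coefficient $\frac14$ by $\frac12$ gives, up to scaling,
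the hard functions of \cite{FMV}.  By Theorem~\ref{thm:sym}, these are
not representable once $\epsilon$ is small and $n$ is large.

\begin{thebibliography}{99}

\bibitem{Austrin} P.~Austrin.  Improved inapproximability for
  submodular maximization.  arXiv:1004.3777, 2010.

\bibitem{BB} J.~Bilmes and W.~Bai.  Deep submodular functions.
  arXiv:1701.08939, 2017.

\bibitem{BFNS} N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz.  A
  tight linear time $(1/2)$-approximation for unconstrained submodular
  maximization.  \emph{SIAM J. Comput.}, 44(5), 2015.

\bibitem{CCPV} G.~C\u{a}linescu, C.~Chekuri, M.~P\'al, and
  J.~Vondr\'ak.  Maximizing a monotone submodular function subject to
  a matroid constraint.  \emph{SIAM J. Comput.}, 40(6), 2011.

\bibitem{CUV} C.~Chekuri, R.~Ueltzen, and J.~Vondr\'ak.  Universal set
  families for maximization of nonnegative submodular and XOS
  functions.  arXiv:2609.19528, 2026.

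\bibitem{DV} S.~Dobzinski and J.~Vondr\'ak.  From query complexity to
  computational complexity.  In \emph{STOC}, 2012.

\bibitem{DFZ} R.~Dougherty, C.~Freiling, and K.~Zeger.  Linear rank
  inequalities on five or more variables.  arXiv:0910.0284, 2009.

\bibitem{FMV} U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak.  Maximizing
  non-monotone submodular functions.  \emph{SIAM J. Comput.}, 40(4),
  2011.

\bibitem{GW} M.~X. Goemans and D.~P. Williamson.  Improved
  approximation algorithms for maximum cut and satisfiability problems
  using semidefinite programming.  \emph{J. ACM}, 42(6), 1995.

\bibitem{HRSV} D.~Hammer, A.~Romashchenko, A.~Shen, and
  N.~Vereshchagin.  Inequalities for Shannon entropy and Kolmogorov
  complexity.  \emph{J. Comput. Syst. Sci.}, 60(2), 2000.

\bibitem{HLS} N.~Harvey, C.~Liaw, and T.~Soma.  Improved algorithms
  for online submodular maximization via first-order regret bounds.
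  In \emph{NeurIPS}, 2020.

\bibitem{Ingleton} A.~W. Ingleton.  Representation of matroids.  In
  \emph{Combinatorial Mathematics and its Applications}.  Academic
  Press, 1971.

\bibitem{Kinser} R.~Kinser.  New inequalities for subspace
  arrangements.  \emph{J. Combin. Theory Ser. A}, 118(1), 2011.

\bibitem{KZ} V.~Kolmogorov and R.~Zabih.  What energy functions can be
  minimized via graph cuts?  \emph{IEEE Trans. Pattern Anal. Mach.
  Intell.}, 26(2), 2004.

\bibitem{LLV} W.~Li, P.~Liu, and J.~Vondr\'ak.  A polynomial lower
  bound on adaptive complexity of submodular maximization.  In
  \emph{STOC}, 2020.  arXiv:2002.09130.

\bibitem{RW} T.~Roughgarden and J.~R. Wang.  An optimal learning
  algorithm for online unconstrained submodular maximization.  In
  \emph{COLT}, 2018.

\bibitem{Zinkevich} M.~Zinkevich.  Online convex programming and
  generalized infinitesimal gradient ascent.  In \emph{ICML}, 2003.

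\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:examples}}
\label{sect:examples}

The first two parts use standard generic subspace constructions.  We
work over $\Q$, where finitely many general position conditions can
always be met at once.  Linear rank functions over $\Q$ are closed
under addition, by taking direct sums.  They include the indicator of
the event $S\cap E\ne\emptyset$ for each $E\subseteq V$.

For the first part we may assume, by approximating and scaling, that
$P$ has integer coefficients.  Since $-xy=(x\vee y)-x-y$ for bits $x$
and $y$, we can write $P=h-\ell$, with $h$ a linear rank function over
$\Q$ and $\ell$ integral and modular.  It suffices to show that this
form is preserved when one variable $z$ is minimized out.  Let $k$ be
the coefficient of $z$ in $\ell$.  Up to a modular term, the result is
$$
\min\{h(S),\ h(S\cup z)-k\}.
$$
If $k\le0$, this is $h(S)$.  If $k\ge h(z)$, it differs by a constant
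from the rank function in the quotient by $L_z$.  Otherwise, let $U$
be a generic $k$-dimensional subspace of $L_z$.  Then
$$
\dim\Big(U+\sum_{u\in S}L_u\Big)=h(S)+\min\{k,h(z\mid S)\}
$$
for all $S$, so the minimum is the rank function in the quotient by
$U$.

For the second part, let $\mathcal P$ be the closed convex cone
generated by linear rank functions over $\Q$.  It contains the
weighted coverage functions.  If $h$ is such a rank function and
$k\ge0$ is an integer, a generic linear map into $\Q^k$ produces the
rank function $\min\{h,k\}$.  By scaling and taking limits,
$\mathcal P$ is closed under $h\mapsto\min\{h,k\}$ for all real
$k\ge0$.  On any finite subset of $[0,\infty)$, a concave
nondecreasing $\phi$ with $\phi(0)=0$ agrees with a nonnegative
combination of the maps $x\mapsto\min\{x,k\}$.  So $\mathcal P$ is
closed under applying $\phi$.

For the third part, the cut function of a nonempty hyperedge $E$ is
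$$
\min\{|S\cap E|,1\}+\min\{|S\cap E|,|E|-1\}-|S\cap E|.
$$
For cut-rank, let $L_u$ be spanned by the $u$th standard basis vector
and the $u$th column of $M$.  Then
$\dim\sum_{u\in S}L_u=|S|+\operatorname{rank}M[\overline S,S]$.  \qed

\end{document}
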